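# Auditing Fairness with Randomized Queries: Optimal Complexity and Unavoidable Reconstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

A regulator who audits a black-box classifier pays for every query, and needs only one number from it. Yan and Zhang (2022) determined how many queries a deterministic auditor needs to estimate statistical parity. They showed that randomization helps, and left the optimal randomized query complexity open.

We settle the distribution-free form of this problem up to logarithmic factors. We ask (i) *which combinatorial property of a model class governs the cost of a randomized audit*, and (ii) *how that cost compares with the cost of learning the model*.

When queries are drawn from the audited population, a new *core dimension* gives the query complexity of every class, up to one logarithm that cannot be removed. It follows that one strategy is always near-optimal: learn the model coarsely, then correct the estimate by sampling. This strategy remains near-optimal under arbitrary membership queries on a finite domain. Over classes of VC dimension $d$, the worst-case cost of accuracy $\epsilon$ is $\Theta(\min\{\sqrt d/\epsilon,\,1/\epsilon^2\})$ in both query models. The lower bound involves a quantity resembling the prospect ratio of Ajarra and Basu (2026a).

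## 1 Introduction

An external auditor of a lending or hiring model often knows the population that the model serves and the family from which the model was chosen. The model itself can only be queried. Two approaches are standard. The auditor can ignore the family and average $O(1/\epsilon^2)$ random answers. Alternatively, it can learn the model to error $\epsilon$ and evaluate the copy, which may take order $d/\epsilon$ queries for a class of VC dimension $d$.

Yan and Zhang (2022) formalized this task as *active fairness auditing* and gave an optimal deterministic auditor. For randomized auditors, they treated linear classifiers under Gaussian groups and proved a general lower bound of order $\min\{d,1/\epsilon^2\}$. This leaves a polynomial gap. At $d=1/\epsilon$, for instance, the lower bound is $1/\epsilon$ and both standard approaches cost $1/\epsilon^2$. Our first question is therefore:

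> **Q1:** *Given a class $\mathcal F$, how many queries does a randomized auditor need in order to estimate statistical parity on every population?*

Yan and Zhang also ask whether the auditor has to learn the model at all. An auditor could tailor each query to the protected groups, and might exploit cancellations between them that are useless for learning.

> **Q2:** *Can such tailoring beat the generic strategy of learning the model roughly and sampling the residual?*

### 1.1 Related Work: Query-Based Auditing

Two lines of work bear on these questions. The first studies audits. Yan and Zhang (2022) and Godinot et al. (2024) consider *manipulation-proof* audits, which must be accurate for every model consistent with the answers. That requirement is stronger than the estimation guarantee studied here. Ajarra, Ghosh and Basu (2024) audit through Fourier coefficients. Ajarra and Basu (2026b) learn a bias probe from cross-group comparison queries. When the star number is infinite, their lower and upper bounds have orders $d+1/\epsilon$ and $d/\epsilon$, in terms of cross-group analogues of these parameters.

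The second line studies active learning. Hanneke and Yang (2015) bound its distribution-free cost through the VC dimension and the star number. Section 5 shows that these two parameters do not determine the cost of an audit.

Ajarra and Basu (2026a) study property-preserving model updates from i.i.d. samples. They measure the difficulty of an audit through the traces of the class on a two-group sample. They also introduce the *prospect ratio*, the fraction of models that share a value of the property. Our lower bound involves similar objects, and we borrow their term: an adaptive audit can succeed only if its final version space has a large prospect ratio, and we identify the configurations of traces that prevent this. We do not rely on any theorem of that paper. Appendix A credits the techniques we use.

### 1.2 Contributions

1. **Core dimension.** We define a combinatorial dimension that determines the pool-based query complexity of every class, up to a factor $O(\log(1/\epsilon))$ (Theorem 5). This answers **Q1**.

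2. **A universal auditor.** If $\Lambda(\gamma)$ queries are needed to learn to error $\gamma$, then an audit costs $\inf_\gamma\{\Lambda(\gamma)+\gamma/\epsilon^2\}$, up to logarithmic factors. This holds for pool queries (Theorem 5) and for membership queries on a finite domain (Theorem 8). Up to these factors, the answer to **Q2** is no.

3. **The exact worst-case rate.** For VC dimension $d$, the rate is $\Theta(\min\{\sqrt d/\epsilon,1/\epsilon^2\})$, with no logarithmic loss (Corollary 7).

## 2 Preliminaries

Let $\mathcal F\subseteq\{0,1\}^{\mathcal X}$ be a nonempty class and let $\epsilon\in(0,1/2]$. All distributions have finite support, of unrestricted size. The letters $c,C$ denote positive universal constants.

**Definition 1 (Statistical parity).** A *population* is a pair $\mathcal D=(\mathcal D_0,\mathcal D_1)$ of distributions on $\mathcal X$, one for each protected group. We write $\bar{\mathcal D}=(\mathcal D_0+\mathcal D_1)/2$ and
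$$\mu(f)=\mathbb E_{x\sim\mathcal D_1}f(x)-\mathbb E_{x\sim\mathcal D_0}f(x).$$

An auditor knows $\mathcal F$ and $\mathcal D$. It queries values of a hidden $f\in\mathcal F$ adaptively, using private randomness. Its *budget* is the largest number of queries it ever makes.

**Definition 2 (Query complexities).**

- $Q(\epsilon)$ is the least $n$ such that, for every population, some auditor with budget $n$ outputs $\hat\mu$ with $\mathbb P(|\hat\mu-\mu(f)|\le\epsilon)\ge2/3$ for all $f\in\mathcal F$.
- $\Lambda(\gamma)$ is the least $n$ such that, for every known distribution $P$, some randomized learner with budget $n$ outputs a classifier $g$ with $\mathbb E\,P(g\ne f)\le\gamma$ for all $f\in\mathcal F$. It is $\infty$ if there is no such $n$.
- $M(\epsilon)=\inf_{\gamma>0}\{\Lambda(\gamma)+\gamma/\epsilon^2\}$.

Here queries must lie in the support of $\bar{\mathcal D}$ or of $P$; we call them *pool queries*. When any point of $\mathcal X$ may be queried, as in Yan and Zhang (2022), we write $Q^{\rm mq}$, $\Lambda^{\rm mq}$ and $M^{\rm mq}$.

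**Traces.** For a sample $S=(x_1,\dots,x_N)$, with repetitions allowed, the *trace* of $f$ is $f|_S\in\{0,1\}^N$. The set of all traces is $\mathcal F|_S$. Two traces are *neighbours* if they differ in exactly one coordinate. The *star number* $\mathfrak s$ is the supremum, over all samples and traces, of the number of neighbours.

## 3 Auditing with Prospects and Corrections

An auditor whose coins are fixed is a decision tree. Its leaves partition $\mathcal F$ into version spaces, and we write $V(f)$ for the one containing $f$. We define an analogue of the prospect ratio on these sets.

**Definition 3 (Prospect ratio of a version space).** For a prior $\nu$ on $\mathcal F$ and a set $V$ with $\nu(V)>0$, let
$$r(V,\epsilon)=\max_{z\in\mathbb R}\ \nu\big(|\mu(f)-z|\le\epsilon\ \big|\ f\in V\big).$$

**Lemma 1 (Prospect lemma).** *If an auditor with budget $n$ succeeds on $\mathcal D$, then for every prior $\nu$ some tree of depth at most $n$ satisfies $\mathbb E_{f\sim\nu}\,r(V(f),\epsilon)\ge2/3$.*

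**Proof.** By averaging, some value of the coins succeeds with probability at least $2/3$ over $f\sim\nu$. On a leaf $V$ the output is one number, so the conditional success probability is at most $r(V,\epsilon)$. ∎

In the other direction, a learner yields an auditor through the classical control-variate estimator.

**Lemma 2 (Correction lemma).** *$Q(\epsilon)\le12M(\epsilon)+2$ and $Q^{\rm mq}(\epsilon)\le12M^{\rm mq}(\epsilon)+2$.*

**Proof.** Learn $g$ with expected error at most $\gamma$ under $\bar{\mathcal D}$. Let $m=\lceil6\gamma/\epsilon^2\rceil$. Query independent points $y_1,\dots,y_m\sim\mathcal D_1$ and $y'_1,\dots,y'_m\sim\mathcal D_0$, and return
$$\hat\mu=\mu(g)+\frac1m\sum_{j=1}^m\big[(f-g)(y_j)-(f-g)(y'_j)\big].\tag{1}$$
Given $g$, this estimate is unbiased and has variance at most $2\bar{\mathcal D}(g\ne f)/m$. Its mean squared error is thus at most $\epsilon^2/3$, and Chebyshev's inequality gives success probability $2/3$. The budget is $\Lambda(\gamma)+2m$. ∎

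The main work is to prove a converse to Lemma 2 for every class.

## 4 The Query Complexity of Statistical Parity

### 4.1 Auditing with Pool Queries

**Definition 4 (Core dimension).** Let $S$ have length $N$ and let $k>0$ be real. A *$k$-core* on $S$ is a pair of nonempty, possibly overlapping sets $A,B\subseteq\mathcal F|_S$ such that

- every $a\in A$ has at least $N/2$ neighbours in $B$;
- every $b\in B$ has at least $k$ neighbours in $A$.

For $\eta>0$, the *core dimension* $\mathfrak c(\eta)$ is the largest $N$ such that some sample of length $N$ carries an $(\eta N)^2$-core. It is $0$ if there is no such $N$.

The first condition makes a flipped label hard to locate. The second provides $k$ such labels in each model of $B$. Under a random split into groups, one expects these labels to move $\mu$ by about $\sqrt k/N$, which explains the scale $k=(\eta N)^2$.

**Proposition 3 (Core, star and VC dimensions).** *If $\mathcal F$ has VC dimension $d$, then*
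$$\max\big\{\min\{\mathfrak s,\lfloor1/\eta\rfloor\},\ \min\{d,\lfloor1/\eta^2\rfloor\}\big\}\ \le\ \mathfrak c(\eta)\ \le\ \min\{2\mathfrak s,\ 1/\eta^2\}.$$

**Proof.** A star on $N$ points gives a $1$-core, with $A$ its centre and $B$ its leaves. A shattered set of $N$ points gives an $N$-core, with $A=B=\{0,1\}^N$. Conversely, every $k$-core has $N/2\le\mathfrak s$ and $k\le N$. ∎

When cores are absent, one can predict accurately on half of the population.

**Lemma 4 (Prediction without cores).** *Suppose no sample of length $N$ carries a $k$-core. Then there is a rule that receives $N-1$ labelled points and a test point, and either predicts a label or abstains, with the following guarantee. If the $N$ points are i.i.d. and labelled by some $f\in\mathcal F$, it abstains with probability at most $1/2$ and predicts wrongly with probability at most $k/N$.*

The proof is in Appendix C. Our auditor applies this rule repeatedly to the region that is still unlabelled.

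> **Algorithm 1: Learn and Correct**
>
> **Input:** $\mathcal F$, $\mathcal D$, $\epsilon$, and $N,k$ as in Lemma 4.
>
> 1. Let $R$ be the support of $\bar{\mathcal D}$.
> 2. Repeat $\lceil\log_2(1+N/k)\rceil$ times, stopping if $R$ is empty:
>    - query $N-1$ independent points from $\bar{\mathcal D}(\cdot\mid R)$;
>    - at each $x\in R$ where the rule predicts, record its prediction as $g(x)$ and remove $x$ from $R$.
> 3. Set $g=0$ on all remaining points.
> 4. Return estimate (1) with $\gamma=3k/N$.

**Theorem 5 (Quantitative characterization).** *Let $K=10^9$ and $N_\epsilon=1+\mathfrak c(K\epsilon)$. For every class $\mathcal F$,*
$$\frac{N_\epsilon}{5000}\ \le\ 1+Q(\epsilon)\ \le\ 12M(\epsilon)+3\ \le\ C\,N_\epsilon\log\Big(2+\frac1{\epsilon^2N_\epsilon}\Big).$$

Both ends use the dimension at the same scale. Hence $1+Q(\epsilon)$, $1+M(\epsilon)$ and $N_\epsilon$ agree within a factor $O(\log(1/\epsilon))$, uniformly over all classes. We have not optimized the constants. The proof occupies Appendices B and C.

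**Corollary 6 (Learnability from auditability).** *If $Q(\epsilon)\le q$ with $q\ge1$, then $\Lambda(C\epsilon^2q)\le Cq\log(1/\epsilon)$.*

Thus a class that can be audited $L$ times more cheaply than by plain sampling can also be learned to error $O(1/L)$ with nearly the same budget.

Call $\mathcal F$ *$d$-rich* if there are arbitrarily large finite sets on which every subset of size at most $d$ is a trace.

**Corollary 7 (Rates).** *Let $d\ge1$.*

1. *Every class of VC dimension at most $d$ has $Q^{\rm mq}(\epsilon)\le Q(\epsilon)\le2+24\min\{\sqrt d/\epsilon,1/\epsilon^2\}$.*
2. *Every $d$-rich class has $1+Q(\epsilon)\ge c\min\{\sqrt d/\epsilon,1/\epsilon^2\}$. For the class of all subsets of size at most $d$ of an infinite domain, the same bound holds for $Q^{\rm mq}$.*
3. *For a fixed class and $\epsilon\to0$, $Q(\epsilon)$ is $O(\log(1/\epsilon))$ if $\mathfrak s<\infty$. It is $\Theta(1/\epsilon)$ if $\mathfrak s=\infty$ and the VC dimension is finite. It is $\Theta(1/\epsilon^2)$ otherwise.*

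Both corollaries are proved in Appendix C.3.

### 4.2 Auditing with Membership Queries

A point outside the population can reveal many labels inside it, so cores no longer give lower bounds in general. The comparison with learning nevertheless survives.

**Theorem 8 (Membership queries).** *If $2\le|\mathcal X|<\infty$, then every class satisfies*
$$Q^{\rm mq}(\epsilon)\ \le\ 12M^{\rm mq}(\epsilon)+2\ \le\ C\,\big(1+Q^{\rm mq}(\epsilon)\big)\,\log|\mathcal X|\,\log^2(1/\epsilon).$$

The proof, in Appendix D, turns an auditor into a learner by running it on artificial protected groups. Example 4 shows that some dependence on $\mathcal X$ is necessary.

## 5 Worked Examples

**Example 1 (Halfspaces and intervals).** Unions of $d$ intervals are $d$-rich. So are affine halfspaces in $\mathbb R^{2d}$: on the curve $(t,t^2,\dots,t^{2d})$, the inequality $\prod_{s\in T}(t-s)^2\le0$ is affine and selects exactly $T$, whenever $|T|\le d$. Both classes have VC dimension $O(d)$. For both, $1+Q(\epsilon)=\Theta(\min\{\sqrt d/\epsilon,1/\epsilon^2\})$.

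**Example 2 (VC dimension and star number do not suffice).** On an infinite domain, take all subsets of a fixed $d$-set $T$, together with all singletons. Like the class of all sets of size at most $d$, this class has VC dimension $d$ and $\mathfrak s=\infty$. Outside $T$ it has VC dimension one, so querying $T$ and applying Claim 12 gives $\Lambda(\gamma)\le d+1/\gamma$. Hence $Q(\epsilon)=O(d+1/\epsilon)$. At $d=\lceil1/\epsilon\rceil$, the two classes cost $\Theta(\epsilon^{-1})$ and $\Theta(\epsilon^{-3/2})$.

**Example 3 (The logarithm in Theorem 5).** Thresholds on the line have $\mathfrak s=2$, so $N_\epsilon\le5$. Let $\mathcal D_1$ be uniform on $\lfloor1/(3\epsilon)\rfloor$ points, and let $\mathcal D_0$ be a point mass to their left. Then $\mu$ takes $\Omega(1/\epsilon)$ values that are at least $3\epsilon$ apart. A tree of depth $n$ is accurate for at most $2^n$ of them. Hence $Q(\epsilon)=\Theta(\log(1/\epsilon))$ as $\epsilon\to0$.

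**Example 4 (The domain in Theorem 8).** Let $\mathcal X$ consist of all subsets of $\{0,1\}^d$, and let $f_u(x)=\mathbf 1[u\in x]$ for $u\in\{0,1\}^d$. Every yes/no question about $u$ is a query, so bisection gives $Q^{\rm mq}(\epsilon)\le\lceil\log_2(1/\epsilon)\rceil$.

Now let $P$ be uniform on the $d$ points $\{u:u_j=1\}$. A learner with expected error at most $1/8$ recovers a uniform $u$ within Hamming distance $d/4$ with probability at least $1/2$. By Hoeffding's inequality, its budget $n$ satisfies $2^ne^{-d/8}\ge1/2$. Hence $M^{\rm mq}(\epsilon)\ge\min\{d/8-1,\ 1/(8\epsilon^2)\}$.

## 6 Discussion and Future Work

In the worst case over populations, knowing the model class helps a randomized auditor essentially only by supplying a control variate. For pool queries, the core dimension measures the size of this benefit.

Three questions remain. (i) Example 3 separates $Q$ from $\mathfrak c$, but we do not know whether $Q$ and $M$ always agree up to a constant. (ii) Our results are distribution-free, and a particular population may admit a much cheaper audit. (iii) Algorithm 1 enumerates traces, and we make no claim about its running time.

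## Appendix A. Extended Related Work: Origins of the Techniques

Estimator (1) is standard in Monte Carlo integration and survey sampling, and it underlies prediction-powered inference (Angelopoulos et al., 2023). Its optimality is known in particular settings. These include smoothness classes, by work going back to Bakhvalov (see Novak, 1988), and trace estimation (Meyer et al., 2021). For sparse sets, the rate $\sqrt d/\epsilon$ is the familiar cost of approximate counting. The new part of Theorems 5 and 8 is a converse that holds for every Boolean class.

Lemma 4 adds abstention to the one-inclusion predictor of Haussler, Littlestone and Warmuth (1994). Iterating a selective predictor to learn actively follows El-Yaniv and Wiener (2012) and Zhang and Chaudhuri (2014).

The random pair of neighbours in Appendix B comes from the relational adversary method (Ambainis, 2002; Aaronson, 2006). Testing a random direction against many nearly independent vectors comes from lower bounds for Gap-Hamming (Chakrabarti and Regev, 2012; Sherstov, 2012).

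## Appendix B. Lower Bound: Cores Keep Prospect Ratios Small

We prove that $Q(\epsilon)\ge\lfloor\mathfrak c(K\epsilon)/5000\rfloor$, which implies the first inequality of Theorem 5.

Let $N=\mathfrak c(K\epsilon)$ and $n=\lfloor N/5000\rfloor$. We may assume $n\ge1$, so that $N/n<10^4$. Fix a $k$-core $(A,B)$ on a sample $S=(x_1,\dots,x_N)$, where $k=(K\epsilon N)^2\le N$. Put
$$\tau=\sqrt k/80,\qquad t=\epsilon N,\qquad\text{so that}\qquad t/\tau=80/K.$$

Draw $(a,b)$ uniformly from the pairs of neighbours in $A\times B$, and let $i$ be the coordinate at which they differ. By Definition 4, every coordinate $j$ satisfies
$$\mathbb P(i=j\mid a)\le2/N,\qquad\mathbb P(i=j\mid b)\le1/k.\tag{2}$$
The prior $\nu$ is the law of $b$. We identify each trace in $B$ with one fixed model that realizes it.

A *cell* is a subcube of $\{0,1\}^N$ with at most $n$ fixed coordinates. The number of cells is at most
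$$\sum_{j\le n}\binom Nj2^j\le(2eN/n)^n\le55000^{\,n}.\tag{3}$$
A tree that reads at most $n$ coordinates partitions the cube into cells. We write $V(u)$ for the leaf containing $u$.

Call a cell $V$ with $\nu(V)>0$ *flat* if some linear subspace $L\subseteq\mathbb R^N$ of dimension at most $2n$ satisfies
$$\nu\big(\operatorname{dist}(u,L)\le\tau\ \big|\ u\in V\big)\ge1/8,$$
where distances are Euclidean. Flatness depends on neither the tree nor the population.

### B.1 Trees Rarely Reach Flat Cells

**Lemma 9.** *For every tree of depth at most $n$, the leaf $V(b)$ is flat with probability at most $1/4$.*

**Proof.** Give each flat leaf $V$ a witnessing subspace $L_V$, and set $L_V=\{0\}$ on the other leaves. Let $\Pi^u$ be the orthogonal projector onto $L_{V(u)}^\perp$. Let $E$ be the event $\|\Pi^bb\|\le\tau$. By the definition of flatness, $\mathbb P(V(b)\text{ is flat})\le8\,\mathbb P(E)$. We cover $E$ by four events and bound each using (2).

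- $E_1$: coordinate $i$ is fixed in $V(a)$. This has probability at most $2n/N$.
- $E_2$: $\Pi^a_{ii}<1/2$. The matrix $I-\Pi^a$ has nonnegative diagonal and trace at most $2n$. Given $a$, at most $4n$ coordinates qualify, so $\mathbb P(E_2)\le8n/N$.
- $E_3$: $\|\Pi^aa\|\le\tau+1$ and $|(\Pi^aa)_i|\ge1/4$. Given $a$, at most $16(\tau+1)^2\le32\tau^2+32$ coordinates qualify, so $\mathbb P(E_3)\le(64\tau^2+64)/N$.
- $E_4$: $\|\Pi^bb\|\le\tau$ and $|(\Pi^bb)_i|\ge1/4$. Given $b$, at most $16\tau^2$ coordinates qualify, so $\mathbb P(E_4)\le16\tau^2/k$.

Suppose that $E$ occurs and none of $E_1,\dots,E_4$ does. Then $V(a)=V(b)$, so $\Pi^a=\Pi^b=:\Pi$. Since $\|a-b\|=1$, we have $\|\Pi a\|\le\tau+1$. Therefore $|(\Pi a)_i|$ and $|(\Pi b)_i|$ are both less than $1/4$. But $|(\Pi a)_i-(\Pi b)_i|=\Pi_{ii}\ge1/2$, a contradiction.

Using $n\ge1$ and $k\le N$, we conclude that
$$\mathbb P(E)\le\frac{74n}N+\frac{80\tau^2}k\le\frac{74}{5000}+\frac1{80}<\frac1{32}.\qquad∎$$

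### B.2 Random Groups Spread Out the Other Cells

Let $\xi$ be a standard Gaussian vector in $\mathbb R^N$, and let $w$ be its projection orthogonal to the all-ones vector $\mathbf 1$. Define
$$\rho_w(V)=\max_z\ \nu\big(|\langle w,u\rangle-z|\le t\ \big|\ u\in V\big).$$

**Lemma 10.** *If a cell $V$ has $\nu(V)>0$ and is not flat, then $\mathbb P_w(\rho_w(V)\ge1/4)\le4\,(16t/\tau)^n$.*

**Proof.** Draw $u_0,\dots,u_n$ independently from $\nu(\cdot\mid V)$, and independently of $w$. For $1\le j\le n$, let $L_j=\operatorname{span}(\mathbf 1,u_0,\dots,u_{j-1})$. Its dimension is at most $n+1\le2n$. Consider the events
$$G=\{\operatorname{dist}(u_j,L_j)>\tau\text{ for }1\le j\le n\},\qquad H=\{|\langle w,u_j-u_0\rangle|\le2t\text{ for }1\le j\le n\}.$$

First fix $w$ with $\rho_w(V)\ge1/4$, and fix a slab $|\langle w,u\rangle-z|\le t$ of conditional mass at least $1/4$. The point $u_0$ lies in the slab with probability at least $1/4$. Since $V$ is not flat, given $u_0,\dots,u_{j-1}$ the point $u_j$ lies in the slab and is farther than $\tau$ from $L_j$ with probability at least $1/4-1/8$. Hence
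$$\mathbb P(G\cap H)\ \ge\ \tfrac14\,8^{-n}\ \mathbb P_w(\rho_w(V)\ge1/4).$$

Next fix $u_0,\dots,u_n$ satisfying $G$. The variables $\langle w,u_j-u_0\rangle$ are jointly Gaussian. Given its predecessors, the $j$-th has standard deviation
$$\operatorname{dist}\big(u_j-u_0,\ \operatorname{span}(\mathbf 1,u_1-u_0,\dots,u_{j-1}-u_0)\big)\ \ge\ \operatorname{dist}(u_j,L_j)\ >\ \tau.$$
It therefore lies in $[-2t,2t]$ with conditional probability at most $4t/(\tau\sqrt{2\pi})\le2t/\tau$. Thus $\mathbb P(G\cap H)\le(2t/\tau)^n$. Comparing the two bounds proves the lemma. ∎

### B.3 The Hard Population

By Lemma 10 and (3), the probability that some non-flat cell of positive mass has $\rho_w\ge1/4$ is at most
$$4\,\big(55000\cdot16\cdot80/K\big)^n<0.3.$$
Let $W=\|w\|_1/2$. Then $W>0$ almost surely and $\mathbb EW\le N/2$, so $\mathbb P(W>N)\le1/2$. We can therefore fix one $w$ such that $0<W\le N$ and $\rho_w(V)<1/4$ for all these cells at once.

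The coordinates of $w$ sum to zero, so
$$\mathcal D_1=\frac1W\sum_{j:\,w_j>0}w_j\,\delta_{x_j},\qquad\mathcal D_0=\frac1W\sum_{j:\,w_j<0}|w_j|\,\delta_{x_j}$$
is a population, and $\mu(f)=\langle w,f|_S\rangle/W$. Since $\epsilon W\le t$, every non-flat cell of positive mass has $r(V,\epsilon)\le\rho_w(V)<1/4$.

A pool query at $x$ reads the first coordinate $j$ with $x_j=x$. By Lemma 9, every tree of depth at most $n$, even one chosen with knowledge of $w$, satisfies
$$\mathbb E\,r(V(b),\epsilon)\le\tfrac14+\tfrac14<\tfrac23 .$$
Lemma 1 gives $Q(\epsilon)>n$. ∎

**Remark 11.** If the models representing $B$ all agree outside $S$, then queries outside $S$ have known answers under $\nu$. In that case the same proof gives $Q^{\rm mq}(\epsilon)>n$.

## Appendix C. Upper Bound and Corollaries

### C.1 Proof of Lemma 4

We first mark the pairs of neighbouring traces on each multiset $U$ of $N$ points. This is done once per multiset, viewing traces as functions on its points, so the marks do not depend on the order of a sample.

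Start with $A=B=\mathcal F|_U$. One at a time, remove from $A$ a trace with fewer than $N/2$ neighbours in the current $B$, or remove from $B$ a trace with fewer than $k$ neighbours in the current $A$. Continue while this is possible. There is no $k$-core, so at the end one set is empty. Both thresholds are positive, so the other is empty too.

Call an ordered pair of neighbours $(u,v)$ *early* if $u$ left $A$ before $v$ left $B$, and *late* otherwise. The removal rule gives two facts:

1. each $u$ is the first entry of fewer than $N/2$ early pairs;
2. each $v$ is the second entry of fewer than $k$ late pairs.

If $(u,v)$ and $(v,u)$ are both early, mark $\{u,v\}$ with "abstain". Otherwise choose a late ordering $(u,v)$ and mark $\{u,v\}$ with $u$.

Given the labelled points and a test point $x$, form the multiset $U$ of all $N$ points. If only one trace agrees with the labels, predict its value at $x$. Otherwise exactly two traces agree with them. Then $x$ occurs once in $U$, the two traces are neighbours, and we follow their mark.

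Fix the $N$ points, let $v$ be the true trace, and let each point in turn be the test point. Different test points involve different pairs $\{u,v\}$. An abstention requires $(v,u)$ to be early, which happens fewer than $N/2$ times. A mistake requires $(u,v)$ to be late, which happens fewer than $k$ times. Exchangeability of the $N$ points proves the lemma. ∎

### C.2 Completing the Proof of Theorem 5

Run steps 1–3 of Algorithm 1 with an arbitrary distribution $P$ in place of $\bar{\mathcal D}$. Let $R_j$ be the unlabelled set after $j$ rounds. Apply Lemma 4 conditionally on the earlier rounds. It gives $\mathbb E\,P(R_j)\le2^{-j}$, and it bounds the expected mass mislabelled in round $j$ by $(k/N)\,2^{-(j-1)}$.

These mistakes total at most $2k/N$. The set left after the last round has expected mass at most $k/N$. Hence
$$\Lambda(3k/N)\le N\lceil\log_2(1+N/k)\rceil.$$
By the maximality in Definition 4, we may take $N=N_\epsilon$ and $k=(K\epsilon N_\epsilon)^2$. This gives
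$$\Lambda(3K^2\epsilon^2N_\epsilon)\le N_\epsilon\Big\lceil\log_2\Big(1+\frac1{K^2\epsilon^2N_\epsilon}\Big)\Big\rceil.\tag{4}$$
So $M(\epsilon)$ is at most the right side of (4) plus $3K^2N_\epsilon$, which is the last inequality of the theorem. The middle inequality is Lemma 2. ∎

### C.3 Proofs of Corollaries 6 and 7

Corollary 6 follows from (4), the bound $N_\epsilon\le5000(1+q)$, and the monotonicity of $\Lambda$.

For Corollary 7(1), Claim 12 gives $\Lambda(\gamma)\le d/\gamma$. Taking $\gamma=\epsilon\sqrt d$ gives $M(\epsilon)\le2\sqrt d/\epsilon$. Also $\Lambda(1)=0$, so $M(\epsilon)\le1/\epsilon^2$ for every class. Now apply Lemma 2.

For (2), let $N=\lfloor\min\{\sqrt d/\eta,\ 1/(2\eta^2)\}\rfloor$. We claim that $\mathfrak c(\eta)\ge N$, and may assume $N\ge1$. Let $\ell=\lceil(\eta N)^2\rceil$, so that $1\le\ell\le d$ and $\ell-1<N/2$. On $N$ points given by richness, let $A$ be the subsets of size $\ell-1$ and $B$ the subsets of size $\ell$. Their degrees are $N-\ell+1>N/2$ and $\ell$, which proves the claim. Apply Theorem 5 with $\eta=K\epsilon$. For the class of all sets of size at most $d$, the representing models can be taken to vanish outside the sample, so Remark 11 applies.

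Part (3) combines Theorem 5, Proposition 3 and the two bounds on $M(\epsilon)$ above. ∎

## Appendix D. Proof for Membership Queries (Theorem 8)

The first inequality is Lemma 2. For the second, let $q=Q^{\rm mq}(\epsilon)$.

**Step 1: Estimating signed sums.** Take the median of $O(\log(1/\epsilon))$ runs of an auditor and clip it to $[-1,1]$. The result fails with probability at most $\epsilon^2$, so its mean squared error is at most $5\epsilon^2$.

Given points $x_1,\dots,x_N$ and signs $\sigma_1,\dots,\sigma_N$, let $Z(f)=\sum_j\sigma_jf(x_j)$. Fix a point $x_*$. To sample from $\mathcal D_1$, choose a uniform index $j$ and return $x_j$ if $\sigma_j=1$, and $x_*$ otherwise. Define $\mathcal D_0$ in the same way with $\sigma_j=-1$. Then
$$N\mu(f)=Z(f)-f(x_*)\sum_j\sigma_j.$$
After one more query, at $x_*$, we can estimate $Z$ with mean squared error at most $5\epsilon^2N^2$ for every $f$. The total budget is an integer $n$ with $1\le n\le C(1+q)\log(1/\epsilon)$, and it does not depend on $N$, the points or the signs. Set
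$$N=\lceil64\,n\ln(2|\mathcal X|+1)\rceil,\qquad\theta=160\,\epsilon^2N.$$

**Step 2: Rigid version spaces.** Fix a prior $\nu$ on $\mathcal F$ and a distribution $P$ on $\mathcal X$. Consider the version spaces $V$ of positive mass that are defined by at most $n$ labelled points. There are at most $(2|\mathcal X|+1)^n$ of them. Regard
$$\phi_V(x)=f(x)-\mathbb E_\nu[f(x)\mid V]$$
as a vector in $L^2(\nu(\cdot\mid V))$. Call $V$ *rigid* if there is a set $J_V$ of at most $N$ points such that
$$G_V=\{x:\operatorname{dist}(\phi_V(x),\operatorname{span}\phi_V(J_V))^2\le\theta\}$$
has $P(G_V)\ge1/2$. We show that some tree of depth at most $n$ reaches a rigid leaf with probability at least $1/2$.

Draw $x_1,\dots,x_N\sim P$ and uniform signs, all independently, and fix a non-rigid $V$. Let $\beta_j$ be the distance from $\phi_V(x_j)$ to the span of $\phi_V(x_1),\dots,\phi_V(x_{j-1})$. Call $j$ *good* if $\beta_j^2>\theta$. Given the earlier points, $j$ is good with probability more than $1/2$. By Claim 13, at least $N/4$ indices are good, except with probability $e^{-N/8}$.

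Condition on such points, and let $e_j$ be the Gram–Schmidt unit vector of a good index $j$. The vector $Y=\sum_l\sigma_l\phi_V(x_l)$ satisfies
$$\langle Y,e_j\rangle=\sigma_j\beta_j+\sum_{l>j}\sigma_l\langle\phi_V(x_l),e_j\rangle.$$
Reveal the signs in decreasing order of index. Whatever the later signs are, at least one value of $\sigma_j$ gives $|\langle Y,e_j\rangle|\ge\beta_j$. By Claim 13, this inequality holds for at least $N/16$ good indices, except with probability $e^{-N/32}$. Bessel's inequality then gives
$$\operatorname{Var}_\nu(Z\mid V)=\|Y\|^2\ge\theta N/16=10\,\epsilon^2N^2.\tag{5}$$

Since $2e^{-N/32}(2|\mathcal X|+1)^n<1$, one choice of points and signs satisfies (5) for every non-rigid $V$. Apply Step 1 to this choice, and fix the coins so that the mean squared error under $\nu$ is at most $5\epsilon^2N^2$. This error is at least $\mathbb E\operatorname{Var}_\nu(Z\mid V(f))$. By (5), the leaf is non-rigid with probability at most $1/2$.

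**Step 3: One round of learning.** Run this tree. At a non-rigid leaf, label nothing. At a rigid leaf $V$, query $J_V$. For each $x\in G_V$, some affine function of the answers predicts $f(x)$ with mean squared error at most $\theta$ under $\nu(\cdot\mid V)$. Label $x$ with the element of $\{0,1\}$ nearest to this prediction. By Markov's inequality, the label is wrong with conditional probability at most $4\theta$.

The round uses at most $n+N\le2N$ queries. In expectation it labels $P$-mass at least $1/4$ and mislabels $P$-mass at most $4\theta$.

**Step 4: Iteration.** Perform $T=\lceil\log_{4/3}(1/\epsilon^2)\rceil$ rounds. Before each round, replace $\nu$ by the posterior given all answers, and replace $P$ by its conditional law on the unlabelled points. Stop if these points have mass zero. At the end, label the remaining points $0$. The expected error under the original $\nu$ and $P$ is at most
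$$4\theta\sum_{j\ge0}(3/4)^j+(3/4)^T\le17\theta.$$

Thus every prior admits a deterministic learner with budget $2NT$ and expected error at most $17\theta$. There are finitely many models and finitely many such learners. By the minimax theorem, one randomized learner achieves this error for every $f\in\mathcal F$. Since $P$ was arbitrary,
$$M^{\rm mq}(\epsilon)\le2NT+17\theta/\epsilon^2=2NT+2720N\le C(1+q)\log|\mathcal X|\log^2(1/\epsilon).\qquad∎$$

## Appendix E. Useful Technical Results

**Claim 12 (Haussler, Littlestone and Warmuth, 1994).** *For a class of VC dimension $d$, there is a predictor whose expected error after $m$ i.i.d. examples, labelled by a member of the class, is at most $d/(m+1)$.*

**Claim 13 (Hoeffding's inequality with stochastic domination).** *Let $I_1,\dots,I_m\in\{0,1\}$ satisfy $\mathbb P(I_j=1\mid I_1,\dots,I_{j-1})\ge1/2$ for all $j$. Then $\mathbb P(\sum_jI_j\le m/4)\le e^{-m/8}$.*
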